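# The Record Threshold: When a Performance Record Replaces Liability in Sustaining Human Fallback Capability at Small Stakes

Claude

*Autonomous unpublished manuscript*

## Abstract

Contract law can leave a provider of AI-assisted services without a usable liability signal. Bauer (2026a) leaves open whether a public performance record then keeps human fallback skill alive. We add a censored, accumulating record and Bayesian clients to that model, with skill uniform at entry and bounded below by a positive fringe level. We study all Nash equilibria at sufficiently small client stakes. One index, $R$, decides the outcome. It combines patience, the speed of erosion and the Rényi divergences of the record. If zero exposure is lawful and $R<1$, nobody maintains skill. If zero exposure is lawful and $R>1$, maintenance never ceases. If, in addition, providers plan their engagement in advance, then in every equilibrium a positive mass converges to the skill frontier, however small the stake. Mandatory exposure produces this convergence under a weaker condition that does not involve the record. Without exposure, sufficiently reliable AI ends maintenance at any fixed transaction value.

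## 1 Introduction

A software house takes on jobs too small to sue over. A coding agent does the work, and the staff are there for the occasions when it fails. No liability clause gives the firm a reason to keep them in practice. Its clients can, however, look up how its past jobs ended. Is that reason enough?

Bauer (2026a) characterizes the legal conditions under which a liability cap certifies fallback skill. Section 7.2 of that paper asks what happens to skill when those conditions fail. If only certified skill earns a return, skill erodes by construction. If the provider's objective also rewards a performance record, engagement survives in the configurations the author tried. A choice between these answers needs a model in which the value of the record is derived, and the question is left open.

The difficulty is that this value depends on the behaviour it is supposed to induce. A record is worthless if clients expect everyone to have lost the skill. It is equally worthless once they are sure that a provider has kept it. Standard reputation results therefore suggest that its force fades. We show that it need not, and we locate the boundary.

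### 1.1 What this paper does

Let $\beta$ be the discount factor, and let $A>1$ be the factor by which a neglected skill gap widens each period. Let $P$ and $Q$ be the distributions of one entry in the record at frontier skill and at fringe skill. Define

$$
R=\min_{0\le\lambda\le1}\ \beta A^{1-\lambda}M(\lambda),
\qquad M(\lambda)=\sum_y P(y)^{1+\lambda}Q(y)^{-\lambda}. \tag{1}
$$

For $\lambda>0$, $\lambda^{-1}\log M(\lambda)$ is the Rényi divergence of order $1+\lambda$. Taking $\lambda=0$ shows that $R\le\beta A$. The following results hold in every equilibrium at sufficiently small stakes.

**First, extinction below the threshold.** If zero exposure is lawful and $R<1$, no provider ever engages its workers.

**Second, survival above it.** If zero exposure is lawful and $R>1$, engagement has positive probability after every record. When engagement is planned in advance, all providers above some initial skill level engage fully forever. This requires no commitment types, no shocks to skill and no equilibrium refinement.

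**Third, the region where law decides.** If positive exposure is mandatory, $\beta A>1$ suffices for survival. With planned engagement, capability therefore survives under every legal regime when $R>1$. When $R<1<\beta A$, it survives exactly when the law excludes zero exposure.

### 1.2 Three consequences to state at the outset

**Reliable AI disables the record.** Failures supply the evidence. Without exposure, engagement stops altogether once they are rare enough, for any fixed transaction value.

**The record must accumulate.** If entries are deleted after a fixed number of periods and zero exposure is lawful, nobody engages at sufficiently small stakes, whatever the value of $R$.

**Rescues are worth recording.** On the five occupation vectors of Bauer (2026a), a record of verified failures has $R>1$ only in software and audit. Adding verified rescues gives $R>1$ in all five.

## 2 Related literature

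**Human fallback.** The skill transition is due to Singh, Ghosh and Dai (2026), who study two periods with observable skill. Bauer (2026a) supplies the market and the legal restrictions. Bauer (2026b) describes engagement as a choice between building and abandoning, and reads pooling as delayed deskilling. Bauer (2026c) corrects a censored record statistically and expressly makes no incentive claim for it. Here the record's incentives are derived in equilibrium.

**Reputation and career concerns.** Effort vanishes as a fixed ability is learned (Holmström 1999), and reputations for a fixed commitment type are temporary under imperfect monitoring (Cripps, Mailath and Samuelson 2004). Lasting incentives have been obtained from replacement of the firm (Mailath and Samuelson 2001), competition (Hörner 2002), and shocks to a quality or skill in which the agent invests (Board and Meyer-ter-Vehn 2013; Cisternas 2018). Our mechanism is different. Practice lowers the cost of further practice, and any substantial wave of abandonment creates enough doubt to make abandonment unprofitable. Sugaya and Wolitzky (2023) bound incentives in repeated games by comparing a chi-square divergence with the discount rate. The endpoint $\lambda=1$ of (1) is a comparison of that kind.

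**Liability and reputation.** Klein and Leffler (1981) and Polinsky and Shavell (2010) argue that market sanctions can do the work of legal ones. Ganuza, Gomez and Robles (2016) and Baker and Choi (2018) combine the two under repeated moral hazard. Here the hidden object is a perishable stock.

**Methods.** Lemma 2 is a version of the covariance formula for career incentives of Dewatripont, Jewitt and Tirole (1999). The change of measure in Lemma 3 is standard. The same minimum over $[0,1]$ governs survival of subcritical branching processes in random environments (Geiger, Kersting and Vatutin 2003).

## 3 Model

### 3.1 Primitives

Time is $t=0,1,\dots$, and providers discount by $\beta\in(0,1)$. Each privately knows its skill $s_t\in[s_F,\alpha]$, where $s_F>0$ is the fringe level and $\alpha$ the frontier. Initial skill is uniform. The AI fails with probability $\pi\in(0,1)$, and the human then rescues the case with probability $\rho(s_t)\in(0,1)$. The function $\rho$ is $C^1$ with $\rho'>0$.

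Hidden engagement $h_t\in[0,1]$ costs $\delta h_t(\alpha-s_t)$. Skill changes by

$$(\alpha-s_t)(1-\pi)[\varphi\pi h_t-\gamma(1-h_t)]$$

and is truncated at $s_F$. Here $\delta,\varphi,\gamma>0$ and $\varphi\pi(1-\pi)<1$. In terms of the *gap* $g_t=(\alpha-s_t)/(\alpha-s_F)$,

$$
g_{t+1}=\min\{1,\ g_t[A-(A-B)h_t]\},\qquad
A=1+\gamma(1-\pi),\quad B=1-\varphi\pi(1-\pi).
$$

Thus $0<B<1<A$, and $g_0$ is uniform on $[0,1]$.

Put $\Delta=\rho(\alpha)-\rho(s_F)$ and define *capability* by $q(g)=[\rho(s)-\rho(s_F)]/\Delta$. Then $q(0)=1$, $q(1)=0$, and $-q'$ lies between two positive constants. The *capability stock* at date $t$ is $\mathbb E\,q(g_t)$.

Each period the provider posts an exposure from a lawful set. An unrescued failure is verified with probability $\theta\in(0,1)$ and triggers payment. Clients pay $\chi$ times the expected rescue probability. Their stake is $\chi=\zeta v\pi$, where $v$ is the transaction value and $\zeta$ the provider's share of surplus. Dividing by $\delta(\alpha-s_F)$ and dropping a constant gives the payoff

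$$
\mathbb E\sum_{t\ge0}\beta^t\big[\,w\,b_t-h_tg_t-x_t\,(u+1-q(g_t))\,\big].
$$

Here $b_t$ is the clients' expectation of $q(g_t)$, $w=\chi\Delta/[\delta(\alpha-s_F)]>0$ is the normalized stake, and $u=[1-\rho(\alpha)]/\Delta>0$. The variable $x_t$ is monetary exposure multiplied by $\theta\pi\Delta/[\delta(\alpha-s_F)]$.

The law requires $x_t\in X$, where $X\subset[0,\infty)$ is nonempty and compact and $F=\inf(X\setminus\{0\})>0$. We put $F=\infty$ if $X=\{0\}$. Floors, ceilings and holes are all allowed.

### 3.2 The record

Each period adds an entry $y_t$ from a finite set. Given the past, its distribution is

$$p_{g_t}=q(g_t)P+(1-q(g_t))Q,$$

where $P\ne Q$ have full support. Write $y^t=(y_0,\dots,y_{t-1})$. There are two leading examples.

- The *failure record* shows a verified failure with probability $\theta\pi(1-\rho)$ and is otherwise blank.
- The *full record* also shows a verified rescue, with probability $\theta\pi\rho$.

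### 3.3 Timing and equilibrium

The provider chooses $(h_t,x_t)$. Clients see $y^t$ and all posted exposures and form $b_t$. Then $y_t$ is drawn. We consider two regimes.

- Under **adaptive engagement**, a strategy assigns $(h_t,x_t)$ to every record $y^t$.
- Under **planned engagement**, a strategy is a sequence $(h_t,x_t)_{t\ge0}$, chosen privately at entry.

The second regime also describes a provider who sets one policy for a continuum of local markets, each with its own record, so that realizations average out. Mailath and Samuelson (2001) use this device.

An *equilibrium* consists of a distribution over initial gaps and strategies, with uniform first marginal, and a rule $b_t\in[0,1]$. Almost every strategy is optimal for its initial gap, and $b_t$ obeys Bayes' rule on the equilibrium path. Off-path beliefs are unrestricted. Equilibria exist in both regimes (Appendix A.1). Statements about all providers allow an exceptional set of measure zero.

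### 3.4 Provenance

| Component | Source | Status here |
|---|---|---|
| Skill transition and engagement cost | Singh et al. (2026) | Truncated at $s_F$ instead of zero |
| Uniform types, fees, liability cost, lawful exposures | Bauer (2026a) | Extended over an infinite horizon |
| Equilibrium value of the record; threshold $R$ | This paper | New |

## 4 The record threshold

### 4.1 Statement and conventions

**Theorem.** *Fix the technology, the discount factor, the record and the lawful set $X$. There is $w_0>0$ such that every equilibrium with $0<w<w_0$ has the following properties.*

1. *If $0\in X$ and $R<1$, then in either regime nobody engages, and the capability stock tends to zero.*
2. *If $0\in X$ and $R>1$, then in either regime future engagement has positive probability after every record. Under planned engagement there is also $\hat g>0$ such that all providers with $g_0\le\hat g$ engage fully forever, and the stock has a positive limit.*
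3. *If $0\notin X$ and $\beta A>1$, then in either regime there is $\hat g>0$ such that all providers with $g_0\le\hat g$ engage fully forever. The stock stays bounded away from zero.*

The theorem follows from Lemma 1 and Propositions 1–4.

Unless stated otherwise, $c$ and $K$ denote positive constants that depend only on $(A,B,\beta,q,P,Q)$. They may change from line to line, and they do not depend on $w$ or on the equilibrium. Full support gives

$$
\big|\log p_g(y)-\log p_{g'}(y)\big|\le K|g-g'|. \tag{2}
$$

Hence two gap paths at bounded $\ell^1$ distance assign likelihoods within a constant factor of each other to every record.

**Lemma 1 (No voluntary exposure).** *If $0\in X$ and $w<(1-\beta)uF$, nobody posts positive exposure.*

*Proof.* At a first positive posting, switch to zero exposure forever and keep engagement unchanged. This saves at least $uF$ and loses at most $w/(1-\beta)$. ∎

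For parts 1 and 2 we may therefore take $X=\{0\}$, and we do so in Sections 4.2–4.4. Bayes' rule then determines $b_t$ at every record.

### 4.2 Below the threshold

**Proposition 1 (Extinction).** *If $R<1$ and $w$ is sufficiently small, nobody engages in any equilibrium of either regime.*

The proof is in Appendix A.2. It considers the least skilled providers who ever engage. If such a provider starts engaging at gap $g$, the providers who might stay skilled have posterior mass of order at most $g$. When $R<1$, evidence cannot raise so small a probability quickly enough to repay the cost.

### 4.3 The value of postponing erosion

Call a plan *simple* if it sets $h=1$ before some date $\tau\le\infty$, any $h$ at $\tau$, and $h=0$ afterwards. From initial gap $g>0$, the simple plans correspond to the paths

$$
g_j=\max\big\{gB^j,\ \min(1,zA^j)\big\},\qquad 0\le z\le g. \tag{3}
$$

Call $D=\log_A(1/z)$ the *collapse date*. The choice $z=g$ means never engaging. The choice $z=0$ means engaging fully forever.

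Put $\Gamma=A/B$ and $\tau(g,z)=\lfloor\log_\Gamma(g/z)\rfloor$. A small reduction in $z$ is obtained by engaging more at date $\tau$. Its discounted marginal cost is

$$
\mathrm{MC}(g,z)=\frac{A}{A-B}\,(\beta A)^{\tau(g,z)} .
$$

When $\beta A>1$, this lies within constant factors of $(g/z)^\vartheta$, where $\vartheta=\log_\Gamma(\beta A)>0$.

In the next two lemmas, clients face an arbitrary distribution of paths of the form (3). Let $\bar g_j$ be the essential supremum of $g_0B^j$ over paths with $g_0/z>\Gamma^j$, or zero if these have no mass. The sequence $\bar g_j$ is nonincreasing and $\bar g_j\le B^j$. Write $U(g,z)$ for the payoff of a simple plan, and $\mathbb E_{g,z}$ for expectation over the record it generates.

**Lemma 2 (Marginal benefit).** *There are functions $I_j\ge0$ and $r_j$ of the record, independent of the provider's own plan, with $|r_j|\le Kw\beta^j\bar g_j$, such that $-\partial_zU=\mathrm{MB}-\mathrm{MC}$ for almost every $z$, where*

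$$
\mathrm{MB}(g,z)=\sum_{j>\tau(g,z),\ zA^j<1}A^j\,|q'(zA^j)|\ \mathbb E_{g,z}[I_j+r_j]. \tag{4}
$$

*The function $U(g,\cdot)$ is continuous on $[0,g]$ and locally Lipschitz on $(0,g]$.*

*Proof.* Write $q_j=q(g_j)$. For $j<k$, let $\mathbb E_{jk}$ and $\mathrm{Cov}_{jk}$ refer to the clients' posterior given all entries before $k$ except $y_j$. Put $\bar p=\mathbb E_{jk}\,p_{g_j}$. Bayes' rule gives

$$
b_k=\mathbb E_{jk}\,q_k+\mathrm{Cov}_{jk}(q_j,q_k)\,\frac{P(y_j)-Q(y_j)}{\bar p(y_j)} .
$$

The derivative of a provider's expected $b_k$ with respect to its own capability at $j$ is therefore the expectation of $\Phi_{jk}\mathrm{Cov}_{jk}(q_j,q_k)$, where $\Phi_{jk}=\sum_y(P-Q)^2/\bar p\in[c,K]$.

Put $\hat q_j=q(\min(1,zA^j))$ and

$$
I_j=w\sum_{k>j}\beta^k\,\Phi_{jk}\,\mathrm{Cov}_{jk}(\hat q_j,\hat q_k).
$$

Every $\hat q_j$ is nonincreasing in $z$, so every term is nonnegative. Since $|q_k-\hat q_k|\le K\bar g_j$ for all $k\ge j$, removing the hats changes the sum by a remainder $r_j$ of the stated size.

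On compact subsets of $(0,g]$, only finitely many gaps vary with $z$, and the chain rule gives (4). Continuity at zero follows from discounting. ∎

Write $\mathrm{MB}^+$ for (4) without the $r_j$. The remainder arises because the skill paths of different providers can cross. We do not assume that a better record always earns a higher fee.

The next lemma is where $R$ enters. Let $S(i)=\Pr(D>i)$.

**Lemma 3 (Abandonment creates doubt).** *Suppose integers $1\le n\le d$ and a constant $K_0$ satisfy*

- *(a) $S(d)\ge A^{-n}/K_0$, and $S(i)\le K_0A^{d-i}S(d)$ for $0\le i\le d$;*
- *(b) $\Pr(D\ge d+2)\ge S(d)/K_0$;*
- *(c) $S(d)-S(d+1)\ge S(d)/d^2$.*

*Then every simple plan with collapse date above $d$ satisfies*

$$
\mathbb E_{g,z}I_d\ \ge\ c\,w\,\beta^d d^{-2}\Big(\frac{R}{\beta A}\Big)^{n}e^{-K\sqrt n},
$$

*where $c$ may also depend on $K_0$.*

*Proof.* Step 1 (posterior dispersion). Let $\omega=\Pr(D>d\mid y^d)$. By (2), a path with $D>d$ gives $y^d$ a likelihood within constant factors of $\prod_{j<d}P(y_j)$. By (b), the event $D\ge d+2$ therefore has posterior probability at least $c\omega$. By (c), the event $D\le d+1$ has posterior probability at least $1-\omega+c\omega/d^2\ge c/d^2$.

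On the first event, $\hat q_d\ge q(A^{-2})$ and $\hat q_{d+1}\ge q(A^{-1})$. On the second, $\hat q_d\le q(A^{-1})$ and $\hat q_{d+1}=0$. A covariance is half the expected product of the differences between two independent draws, and here that product is never negative. The term $k=d+1$ thus gives

$$I_d\ge cw\beta^d\omega/d^2.$$

It remains to bound $\mathbb E_P\,\omega$, the expectation under independent draws from $P$.

Step 2 (reduction to a random walk). Put $\eta_j=\log[AQ(y_j)/P(y_j)]$ and $Z_m=\eta_{d-1}+\dots+\eta_{d-m}$, with $Z_0=0$. Weight each path by its prior mass times the ratio of its likelihood to $\prod_{j<d}P(y_j)$.

- Paths with $D>d$ have total weight between $cS(d)$ and $KS(d)$.
- For $d-n<i\le d$, paths with $D\in(i-1,i]$ have mass at most $S(i-1)$. Their likelihood ratio is at most $K\prod_{j=i}^{d-1}Q(y_j)/P(y_j)$. By (a), their weight is at most $KK_0S(d)e^{Z_{d-i}}$.
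- Paths with $D\le d-n$ have weight $WA^{-n}e^{Z_n}\le K_0WS(d)e^{Z_n}$, where $W$ is their weight at date $d-n$.

We have $\mathbb E_PW\le1$, so $W\le2$ with probability at least $1/2$. Under $P$, $W$ is independent of $Z_0,\dots,Z_n$. Hence

$$
\mathbb E_P\,\omega\ge\frac{c}{n+1}\,\mathbb E_P\exp\Big(-\max_{m\le n}Z_m\Big).
$$

Step 3 (change of measure). Let $\lambda$ minimize $\mathbb E_Pe^{-\lambda\eta}=A^{-\lambda}M(\lambda)$ on $[0,1]$. The minimum is $R/(\beta A)$. Let $\tilde P$ be proportional to $e^{-\lambda\eta}P$, and put $\mu=\mathbb E_{\tilde P}\,\eta$. The first-order conditions give $\mu\le0$ if $\lambda=0$, $\mu=0$ if $0<\lambda<1$, and $\mu\ge0$ if $\lambda=1$. In every case $\lambda\mu=\max(\mu,0)$.

Doob's inequality gives $\mathbb E_{\tilde P}\max_{m\le n}Z_m\le n\max(\mu,0)+K\sqrt n$. By Jensen's inequality,

$$
\mathbb E_Pe^{-\max Z_m}
=\Big(\frac R{\beta A}\Big)^n\,\mathbb E_{\tilde P}\,e^{\lambda Z_n-\max Z_m}
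\ge\Big(\frac R{\beta A}\Big)^ne^{-K\sqrt n}.
$$

Enlarging $K$ absorbs the factor $1/(n+1)$. ∎

Condition (c) holds for infinitely many $d$ whenever $S$ is positive and tends to zero. Otherwise $S$ would be bounded below by a positive multiple of $\prod_{d\ge2}(1-d^{-2})>0$.

### 4.4 Above the threshold

**Proposition 2 (Engagement never ceases).** *Let $X=\{0\}$ and $R>1$, and let $w>0$ be arbitrary. In every equilibrium of either regime, conditional on any record $y^t$, engagement at some date from $t$ onward has positive probability.*

*Proof.* Suppose not, and restart the clock at $y^t$. Constants may now depend on $t$. All continuation paths have the form (3) with $z$ equal to the current gap, so every $r_j$ vanishes.

We have $B^tg_0\le g_t\le A^tg_0$, and the likelihood of $y^t$ is bounded away from zero. The posterior therefore satisfies $cA^{-i}\le S(i)\le KA^{-i}$. Lemma 3 applies with $n=d$ and a fixed $K_0$ for infinitely many $d$.

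For such $d$, a provider with current gap in $(0,A^{-d})$ who engages slightly has

$$\mathrm{MB}\ge cw\,d^{-2}R^de^{-K\sqrt d},\qquad \mathrm{MC}=\frac A{A-B}.$$

For large $d$ this is profitable, and these providers have positive mass.

Under planned engagement, the deviation is made after all records of length $t$ at once. Nobody engages after any of them, so the marginal benefit is nonnegative after each. The record $y^t$ has probability at least $c$, and the same contradiction follows. ∎

Proposition 2 still allows each provider to abandon eventually, with ever fewer providers holding out ever longer. We now exclude this under planned engagement.

**Lemma 4 (Shape and sorting of optimal plans).** *Under planned engagement with $\beta A>1$, there is a constant $\varepsilon\in(0,1)$ such that the following holds in every equilibrium with sufficiently small $w$.*

1. *Every optimal plan from a positive initial gap is simple.*
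2. *If $z$ is optimal for $g$, $z'$ is optimal for $g'$, and $g'\le\varepsilon g$, then $z'\le z$.*

*Proof.* Step 1 (no engagement at the fringe). At gap $1$, engagement of at most $h_{\min}=(A-1)/(A-B)$ has no effect. Greater engagement costs more than all remaining fees if $w<(1-\beta)h_{\min}$.

Step 2 (engagement comes first). Suppose $h_t<1$ and $h_{t+1}>0$. Then $g_{t+1}<1$ by Step 1. Raise $h_t$ so that $g_{t+1}$ falls by a small amount $\xi$, and reduce the spending $h_{t+1}g_{t+1}$ by $A\xi/(A-B)$. Later gaps are unchanged. Costs fall by $\beta^t\xi(\beta A-1)/(A-B)$, while fees change by at most $Kw\beta^t\xi$. For small $w$ this is profitable. Thus $h_{t+1}>0$ implies $h_t=1$, which proves part 1.

Step 3 (two types with the same collapse date). Let $0<\tilde z\le g'\le g$ and $\tau=\tau(g,\tilde z)$. By (2), the density between the two laws of the record lies in $[\kappa,1/\kappa]$, where $\kappa=e^{-Kg}\ge c$ does not depend on $\tilde z$. Since $I_j\ge0$,

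$$
\mathbb E_{g',\tilde z}[I_j+r_j]\ge\kappa\,\mathbb E_{g,\tilde z}[I_j+r_j]-Kwg\,\beta^jB^j.
$$

For $j>\tau$ with $\tilde zA^j<1$, we have $gB^j\le gB^{\tau+1}<\tilde zA^{\tau+1}$, and so $gB^jA^j<A^{\tau+1}$. The errors therefore contribute at most $Kw(\beta A)^\tau$ to (4). The sum for $g'$ may also contain dates $j\le\tau$, each contributing at least $-Kw(\beta A)^j$. Consequently

$$
\mathrm{MB}(g',\tilde z)\ge\kappa\,\mathrm{MB}(g,\tilde z)-Kw\,\mathrm{MC}(g,\tilde z).
$$

Step 4 (sorting). If $g'\le\varepsilon g$, then $\mathrm{MC}(g',\tilde z)\le K\varepsilon^\vartheta\mathrm{MC}(g,\tilde z)$. Also $\mathrm{MC}\ge1$. For small $\varepsilon$ and $w$, it follows that

$$
-\partial_zU(g',\tilde z)\ge-\kappa\,\partial_zU(g,\tilde z)+c.
$$

If $z'>z$, integration gives $U(g',z)-U(g',z')>\kappa[U(g,z)-U(g,z')]\ge0$. This contradicts the optimality of $z'$. ∎

**Proposition 3 (Permanent capability).** *Under planned engagement with $R>1$ and sufficiently small $w>0$, every equilibrium has a cutoff $\hat g>0$ such that all providers with $g_0\le\hat g$ engage fully forever. The capability stock converges to $\Pr(D=\infty)\ge\hat g$.*

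*Proof.* Since $\beta A\ge R>1$, Lemma 4 applies. It suffices to show $\Pr(D=\infty)>0$. Part 2 of that lemma then supplies the cutoff, and (3) gives the limit. Suppose instead that $D<\infty$ almost surely.

Step 1 (choosing a date). Let $G(d)$ be the essential supremum of $g_0$ among providers with $D>d$. The uniform prior and Lemma 4 give

$$
\varepsilon G(d)\le S(d)\le G(d),\qquad S(d)\ge A^{-d}.
$$

Almost every provider with $D\in(i,i+1]$, for an integer $i\ge0$, therefore satisfies

$$
g_0/z\le A^{i+1}G(i)\le(A/\varepsilon)\,A^iS(i). \tag{5}
$$

If $A^iS(i)$ were bounded, $\tau$ would be bounded, contrary to Proposition 2. So there are infinitely many *peaks*, meaning dates $d$ with $A^dS(d)\ge A^iS(i)$ for all $i\le d$.

Infinitely many peaks satisfy condition (c) of Lemma 3. If all large dates are peaks, this follows from the observation after that lemma. Otherwise infinitely many peaks $d$ are followed by a non-peak, and then $S(d+1)<S(d)/A$.

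Fix a large peak $d$ satisfying (c), and put

$$
H=A^dG(d),\qquad t=\log_\Gamma H,\qquad n=\lceil d-t\rceil .
$$

Along the peaks $H\to\infty$, so we may assume $H>2$. Note that $H^\vartheta=(\beta A)^t$. Since $H\le A^d$, we have $cd\le n\le d$. Also $S(d)\ge\varepsilon A^{-d}\Gamma^t\ge\varepsilon A^{-n}$. Condition (a) therefore holds.

Step 2 (the remainder is small). By (5), providers with $D\le d$ have $g_0/z\le AH/\varepsilon$. Fix a constant $j_0$ with $\Gamma^{j_0}\ge A/\varepsilon$. For $j\ge t+j_0$, only providers with $D>d$ enter the definition of $\bar g_j$, so $\bar g_j\le G(d)B^t=A^{t-d}$. For earlier $j$ use $\bar g_j\le1$. For every simple plan with $z>A^{-d-2}$, we obtain

$$
|\mathrm{MB}-\mathrm{MB}^+|
\le Kw\big[(\beta A)^t+(\beta A)^dA^{t-d}\big]\le KwH^\vartheta. \tag{6}
$$

Step 3 (the skilled cannot all collapse together). We claim that there is a constant $\varepsilon'\le\varepsilon/2$ such that every provider with initial gap $g'\le\varepsilon'G(d)$ has $D\ge d+2$. Suppose one of them optimally chooses $z'>A^{-d-2}$.

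Take an optimal pair $(g,z)$ with $g\ge G(d)/2$ and $z<A^{-d}$. Lemma 4 gives $z'\le z$. Since $g/z>H/2>1$, type $g$ could raise $z$. By optimality there is $z_1\in(z,A^{-d})$ with

$$\mathrm{MB}(g,z_1)\ge\mathrm{MC}(g,z_1)\ge cH^\vartheta.$$

For small $w$, (6) yields $\mathrm{MB}^+(g,z_1)\ge cH^\vartheta$.

Now take any $z_2\in(A^{-d-2},z')$. For small $\varepsilon'$ we have $g'/z_2\le\varepsilon'A^2H\le g/z_1$, and also $z_2<z_1$. Every date in the sum (4) for $(g,z_1)$ thus appears in the sum for $(g',z_2)$. Both collapse dates lie in $(d,d+2)$, so by (2) the two laws of the record are within constant factors. Since every $I_j$ is nonnegative,

$$\mathrm{MB}^+(g',z_2)\ge c\,\mathrm{MB}^+(g,z_1).$$

Applying (6) again gives $\mathrm{MB}(g',z_2)\ge cH^\vartheta$, with $c$ independent of $\varepsilon'$. But $\mathrm{MC}(g',z_2)\le K(\varepsilon'H)^\vartheta$. For small $\varepsilon'$, type $g'$ gains by lowering $z'$, a contradiction.

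Hence $\Pr(D\ge d+2)\ge\varepsilon'G(d)\ge\varepsilon'S(d)$, which is condition (b).

Step 4 (those who collapse should have waited). By (c), some optimal pair $(g,z)$ has $g\le G(d)$ and $D\in(d,d+1]$. Optimality gives $z_2\in(A^{-d-2},z)$ with $\mathrm{MB}(g,z_2)\le\mathrm{MC}(g,z_2)\le KH^\vartheta$. By (6),

$$\mathrm{MB}^+(g,z_2)\le K(\beta A)^t.$$

For large $d$ we have $g/z_2\le A^{d+2}<\Gamma^d$, so the date $j=d$ appears in (4). Lemma 3 gives

$$
\mathrm{MB}^+(g,z_2)\ge cw\,d^{-2}(\beta A)^{d-n}R^ne^{-K\sqrt n}.
$$

Since $d-n>t-1$, the two bounds imply $w\,d^{-2}R^ne^{-K\sqrt n}\le K$. This fails for large $d$, because $n\ge cd$ and $R>1$. ∎

### 4.5 Mandatory exposure

Let $\|P-Q\|=\frac12\sum_y|P(y)-Q(y)|$.

**Proposition 4 (A floor needs no help from the record).** *Suppose $0\notin X$, $\beta A>1$ and*

$$F>\frac{\beta w\,\|P-Q\|}{1-\beta}.$$

*There is $\hat g>0$ such that, in every equilibrium of either regime, providers with $0<g_0\le\hat g$ engage fully forever.*

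The proof is in Appendix A.3. It holds whether or not posted exposures reveal anything about skill.

## 5 Calibration

If $P(y)/Q(y)\le A$ for every $y$, then $A^{-\lambda}M(\lambda)$ is nonincreasing and the minimum in (1) is at $\lambda=1$. For the failure record, with $\rho_F=\rho(s_F)$, this gives

$$
R=\beta\left[1+\frac{\theta\pi\Delta^2}{(1-\rho_F)\,[1-\theta\pi(1-\rho_F)]}\right].
$$

The table evaluates (1) on the occupation vectors of Bauer (2026a), with $\rho(s)=\rho_{\max}(s/\alpha)^a$, $s_F=0.03$ and $\beta=0.90$. The closed form applies to the failure record in all five rows.

| Occupation | $\theta\pi$ | $\beta A$ | $R$, failure record | $R$, full record |
|---|---|---|---|---|
| Software | 0.2400 | 1.25 | 1.05 | 1.24 |
| Legal research | 0.1250 | 1.14 | 0.98 | 1.13 |
| Radiology | 0.0700 | 1.26 | 0.94 | 1.09 |
| Audit | 0.1700 | 1.12 | 1.01 | 1.12 |
| Social work | 0.0875 | 1.08 | 0.92 | 1.01 |

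With the failure record, legal research, radiology and social work lie in the region $R<1<\beta A$. The inputs are scenario values and several entries are close to one. We do not claim that the calibrated transaction sizes lie below $w_0$.

## 6 Implications

### 6.1 For legal design

When $R<1<\beta A$ and stakes are small, survival depends on one feature of the law: whether zero exposure is attainable. An empty signaling window can therefore have opposite consequences. A regime that leaves every provider at zero exposure loses its capability. A regime that holds every provider to the same positive exposure retains some.

Reliability makes this distinction decisive at any fixed transaction value.

**Corollary 1 (Reliable AI).** *Use the failure record or the full record, in either regime. Fix $v$ and the other primitives, and let $\pi$ be sufficiently small. Without exposure, nobody engages in any equilibrium. With a fixed positive monetary floor and $\beta(1+\gamma)>1$, a positive mass engages fully forever in every equilibrium.*

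*Proof.* As $\pi\to0$, we have $A\to1+\gamma$, $B\to1$ and $\beta M(1)\to\beta<1$, while $P/Q$ and $Q/P$ stay bounded. The constants in Appendix A.2, applied with $\lambda=1$, are therefore uniform in small $\pi$. Since $w$ is proportional to $\pi$, the first claim follows. For the second, $F$ is of order $\pi$ and $w\|P-Q\|$ is of order $\pi^2$, so Proposition 4 applies. ∎

### 6.2 For the design of records

By Jensen's inequality, garbling the entries weakly lowers every $M(\lambda)$. Publishing more therefore weakly raises $R$, although never above $\beta A$. Deleting old entries has a more drastic effect.

**Corollary 2 (Deletion).** *Let $0\in X$. Suppose clients see only the date, the posted exposures and the last $m$ entries, for a fixed $m$. For sufficiently small $w$, nobody engages in any equilibrium of either regime, whatever the value of $R$.*

The proof is at the end of Appendix A.2.

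## 7 Limitations and conclusion

*Stakes are small.* The classification concerns the range in which voluntary pledges are not worth posting. It does not cover equilibria with an active voluntary signal, or the boundary $R=1$.

*Permanence without exposure is proved for planned engagement.* Under adaptive engagement, $R=1$ still separates no engagement from engagement that never ceases. Whether the stock has a positive limit in that regime remains open.

*The theorem gives the sign of the stock.* The surviving mass may be very small. The proofs use a prior that reaches the frontier, and costs and erosion that are proportional to the gap. Other technologies may have other thresholds.

Within these limits, each of the two answers considered by Bauer (2026a) is right on one side of a computable boundary. Below it, an accumulating record does nothing for capability. Above it, providers who plan their engagement preserve some capability forever, in every equilibrium and without liability.

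## Appendix A. Proofs

### A.1 Existence

Let every provider post $\min X$, and let clients set $b=0$ forever after any other posting. Other postings are then never profitable.

Engagement strategies form a countable product of copies of $[0,1]$, which is compact and metrizable. Distributions over initial gaps and strategies with uniform first marginal form a compact convex set. By full support, the Bayesian fee at each record is continuous in this distribution. By discounting, payoffs are jointly continuous in the gap, the strategy and the distribution.

Map each distribution to the distributions with uniform first marginal that are concentrated on best replies. This correspondence has nonempty convex values and a closed graph. The Kakutani–Fan–Glicksberg theorem gives a fixed point, as in Mas-Colell (1984). ∎

### A.2 Proof of Proposition 1 and Corollary 2

Fix $\lambda\in[0,1]$ with $R_\lambda=\beta A^{1-\lambda}M<1$, where $M=M(\lambda)\ge1$. Then also $\beta M<1$.

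Suppose a positive mass of providers use strategies that engage after some record. Let $G>0$ be the essential supremum of their initial gaps. Choose one with $g_0>G/2$ and an optimal strategy $\sigma$, and a record $y^t$ at which it first engages. Its gap there is $g=\min(1,A^tg_0)$.

All expectations below are conditional on $y^t$, and payoffs are discounted to $t$. Under planned engagement the bounds hold for every $y^t$ and are then averaged. Call a law of future entries *admissible* if each entry's conditional distribution lies on the segment from $Q$ to $P$.

Step 1 (fees). We claim that under every admissible law

$$
\mathbb E\,b_{t+k}\le Kf_k,\qquad f_k=\max(g,A^{-k})^\lambda M^k. \tag{7}
$$

This is immediate if $g>1/4$. Otherwise $A^tG<2g\le1/2$. Consider the sets of initial gaps

$$
N=[A^{-t}/2,\ A^{-t}],\qquad E_k=[0,\ A^{-t}\max(2g,A^{-k})].
$$

Providers in $N$ never engage. Providers outside $E_k$ never engage and are at the fringe by $t+k$.

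All providers in $N\cup E_k$ have gaps of at most $A^{j-t}$ at dates $j<t$. By (2), the ratio of the posterior probability of $E_k$ to that of $N$ at $y^t$ is at most $K\max(g,A^{-k})$. Providers in $N$ reach the fringe within a bounded number of further periods. They therefore give the next $k$ entries a likelihood of at least $c\prod Q(y_j)$. Hence

$$
b_{t+k}\le\Pr(E_k\mid y^{t+k})\le K\max(g,A^{-k})\,L,
$$

where $L$ is the density, relative to $Q^{\otimes k}$, of the next $k$ entries conditional on $E_k$ and $y^t$. That conditional law is admissible.

By convexity, $\sum_yQ(p/Q)^{1+\lambda}\le M$ for every $p$ on the segment. Iterating, the density $L'$ of any admissible law satisfies $\mathbb E_Q(L')^{1+\lambda}\le M^k$. Hölder's inequality gives $\mathbb E_Q[L'L^\lambda]\le M^k$. Since $b\le b^\lambda$, (7) follows.

Step 2 (summation). Put $\nu_j=\min(1,A^jg)$, which bounds the gap at $t+j$ under any strategy. We claim that

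$$
\sum_k\beta^kf_k\sum_{j<k}\nu_j\le Kg. \tag{8}
$$

Let $n=\lceil\log_A(1/g)\rceil$. A term with $k\le n$ is at most $KgR_\lambda^k$. A term with $k>n$ is at most $K(1+k-n)(\beta M)^kg^\lambda$. These later terms sum to at most

$$K(\beta M)^ng^\lambda=KR_\lambda^nA^{-n(1-\lambda)}g^\lambda\le Kg.$$

Step 3 (changing the law of the record). Consider a deviation whose gap at $t+j$ differs from that of $\sigma$ by at most $\xi\nu_j$, after every record. Replace the conditional distributions of $\sigma$ by those of the deviation one date at a time, earliest first.

The replacement at $t+j$ affects only later fees. It changes their expectation by at most $K\xi\nu_j$ times the sum of their expectations under two admissible laws. These laws follow the deviation before $t+j$, use $P$ or $Q$ at $t+j$, and follow $\sigma$ afterwards. By (7) and (8), total expected fees change by at most $K\xi wg$.

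The same bound applies to the engagement costs of $\sigma$, viewed as a fixed function of the record. Under planned engagement this function is constant. Under adaptive engagement, full support makes $\sigma$ optimal after every record. Its expected remaining costs are then at most its expected remaining fees, so the preceding estimate applies.

Step 4 (two deviations). First consider never engaging again. Step 3 with $\xi=1$ shows that this loses at most $Kwg$ in fees. The expected cost of $\sigma$ from $t$ onward is therefore at most $Kwg$.

Next replace $h_t>0$ by zero, and keep all later engagement shares as functions of the record. Later gaps rise by a factor of at most $1+\xi$, where $\xi=(A-B)h_t/B\le K$. Fees fall by at most $K\xi wg$. Later costs rise through the larger gaps and through the changed law, by at most $K\xi wg$ in total. The immediate saving is $h_tg=\xi gB/(A-B)$. For small $w$ the deviation is profitable, a contradiction. ∎

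*Proof of Corollary 2.* Lemma 1 still applies. Every string of at most $m$ entries has probability bounded below by a constant depending on $m$. In the notation above,

$$b_{t+k}\le K_m\Pr(g_{t+k}<1)\le K_m\max(G,A^{-t-k})\le2K_m\max(g,A^{-k}),$$

where the probability is unconditional. This is (7) with $\lambda=1$ and with $M$ replaced by $1$. Steps 2–4 apply with $R_\lambda$ replaced by $\beta$. ∎

### A.3 Proof of Proposition 4

Fix any fee rule. Let $V(g)$ be the optimal continuation payoff at a given date and history, viewed as a function of the current gap. Under planned engagement, the history consists of the provider's past gaps and postings. Say that *slope $m$ holds on $[0,\bar g]$* if, at all dates and histories,

$$V(g')-V(g)\ge m(g-g')\qquad\text{for }0\le g'<g\le\bar g.$$

Step 1 (skill is valuable). Hold current exposure and the next gap fixed. A unit increase in current capability saves at least $F$ in liability. Since the record affects only fees, it changes the discounted continuation payoff by at most $\beta w\|P-Q\|/(1-\beta)<F$.

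A provider with a smaller gap can copy the current action at lower cost and reach a weakly smaller next gap. Induction over finite horizons, followed by passage to the limit, shows that some slope $m_0>0$ holds on $[0,1]$. It does not depend on the fee rule.

Step 2 (the slope grows near the frontier). Suppose slope $m_k$ holds on $[0,A^{-k}]$, and let $g'<g\le A^{-k-1}$. If type $g$ spends $e=hg$, let type $g'$ post the same exposure and spend

$$e'=\max\{0,\ e-A(g-g')/(A-B)\}\le g'.$$

The next gaps satisfy $g'_+\le g_+\le A^{-k}$ and

$$A(g-g')=(A-B)(e-e')+(g_+-g'_+).$$

By Step 1, the advantage of $g'$ is at least $(e-e')+\beta m_k(g_+-g'_+)$. Hence slope

$$m_{k+1}=\min\{A/(A-B),\ \beta Am_k\}$$

holds on $[0,A^{-k-1}]$.

Step 3 (full engagement). Since $\beta A>1$, we have $m_k=A/(A-B)$ for some $k$. At any gap $0<g\le\hat g=A^{-k-1}$, each unit spent on engagement lowers the next gap by $A-B$ and so returns at least $\beta A>1$. Full engagement is uniquely optimal, and it keeps the gap below $\hat g$. ∎
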